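\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}
\title{Uniform Asymptotics of the Orbit Size in Priority Retrial Queues under a Cram\'er-Type Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary probability of $n$ customers in orbit in the two-class $M/G/1$ retrial queue with non-preemptive priority. For fixed parameters, Walraevens, Claeys and Phung-Duc found three asymptotic regimes, assuming a common light-tailed service time distribution whose transform diverges at its dominant singularity. Under the same assumption, we replace these regimes by one formula in terms of parabolic cylinder functions. Its relative error is $O(n^{-1/3})$, uniformly over all retrial rates and all stable arrival rates with total load bounded away from zero. The formula also holds for class-dependent light-tailed service times, uniformly on compact sets of arrival rates that satisfy a Cram\'er-type condition. It describes the passage between the priority and retrial regimes, remains valid in heavy traffic, and reveals a transition of Airy type inside the priority regime when retrials are slow. The exponent $1/3$ is optimal for this formula, and the lower bound on the load cannot be dropped in general.
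\end{abstract}

\section{Introduction}

In a retrial queue, a blocked customer leaves the service area and repeats the request later. Such customers are said to be in orbit. Call centers and cellular networks combine this behavior with priorities: urgent requests may wait in a buffer, and the others have to retry. The probability generating function (PGF) of the orbit size in the single-server version of this system has long been known \cite{ChoiPark,FAM,ChoiChang}. It is the exponential of an integral of an implicitly defined function, so that individual probabilities are hard to read off.

Tail asymptotics are the usual remedy. For the single-class $M/G/1$ retrial queue, they were obtained in \cite{KKK} for light-tailed and in \cite{Shang} for subexponential service times. For the priority queue without retrials, Abate and Whitt \cite{AW} identified an exponential region, a non-exponential region and the boundary between them.

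The work closest to ours is that of Walraevens, Claeys and Phung-Duc \cite{WCP} on the priority retrial queue. Their main result (Theorems 1--3 and Corollaries 1--3 there) concerns a common service time distribution of \emph{type 1}, that is, a light-tailed distribution whose transform diverges at its dominant singularity. They show that the probability of $n$ customers in orbit is asymptotic to $cn^{a}R^{-n}$. The exponent $a$ is inversely proportional to the retrial rate in the \emph{retrial regime}, equals $-3/2$ in the \emph{priority regime}, and equals $-1/2$ on the border. They also treat power-law service times. Liu and Zhao \cite{LZ} later analyzed class-dependent service times with a regularly varying tail for the priority class.

In these results the parameters are fixed while $n$ grows, and this is a real restriction. The exponent $a$ jumps at the border, and the constant of the priority regime diverges there. Moreover, when retrials are slow or the load is high, a large orbit need not be a rare event. Limit theorems for the latter situations are given in \cite{FAM}, but convergence in distribution does not control the relative error of small probabilities. We are not aware of an approximation for this queue that connects the different ranges.

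Our method has several antecedents. Parabolic cylinder functions describe a saddle point near an algebraic singularity \cite{Bleistein}. Uniform saddlepoint approximations for compound Poisson sums are studied in \cite{Jensen}, and the idea of comparing with a non-Gaussian base distribution is developed in \cite{WBB}. Bogachev and Zeindler \cite{BZ} analyze coefficients of the exponential of a large multiple of a fixed function, separately in the subcritical, critical and supercritical cases. In our setting this corresponds to fixed arrival rates and a retrial rate proportional to $1/n$. The Airy density that we meet at the critical point is the one of \cite{BFSS}. The additional difficulty here is that a saddle point, a branch point and a logarithmic singularity can all merge, at arbitrary relative speeds, while the retrial rate tends to zero or to infinity.

In this paper, we prove a single approximation with relative error $O(n^{-1/3})$. For a common type-1 service time distribution, the error bound is uniform over all retrial rates and all stable arrival rates with load bounded away from zero. Section \ref{sec:model} introduces the model, with class-dependent service times. Section \ref{sec:approach} states the Cram\'er-type condition that we need in this generality and defines the approximation. Section \ref{sec:uniform} proves the main result, Theorem \ref{thm:main}, and derives its simpler forms in special cases. A positivity property used in the proof is established in the Appendix. Heavy-tailed service times are not considered.

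\section{Model and Preliminary Results} \label{sec:model}

Customers of types I and II arrive at a single server in independent Poisson streams with rates $\lambda_1\geq0$ and $\lambda_2>0$. We put $\lambda=\lambda_1+\lambda_2$. An arrival who finds the server idle starts service at once. Otherwise, a type-I customer waits in an infinite buffer and a type-II customer enters the orbit. After each service the server takes a customer from the buffer, if there is one. Each customer in orbit retries at exponential rate $\nu\in(0,\infty)$ until the server is found idle. Service times are independent and positive, with distribution functions $B_1$ and $B_2$ for the two types. Their moment generating functions are $M_1$ and $M_2$. The loads are $\rho_i=\lambda_iM_i'(0)$, and we assume $\rho=\rho_1+\rho_2<1$. We also assume that
\[
s_B:=\sup\{s: M_1(s)+M_2(s)<\infty\}>0 .
\]
The model of \cite{WCP} is the case $B_1=B_2$, and type 1 means that $M_1(s)\to\infty$ as $s\uparrow s_B\leq\infty$.

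Let $q(n)$ and $r(n)$ be the stationary probabilities that $n$ customers are in orbit and the server is idle or busy, respectively. Let $p_2(n)=q(n)+r(n)$, and denote the three generating functions by $Q(z)$, $R(z)$ and $P_2(z)$. Equating the rates at which the orbit size moves from $n$ to $n+1$ and back gives
\begin{align}
\lambda_2\,r(n)=\nu(n+1)\,q(n+1). \label{cut}
\end{align}

Let $h(z)$ be the PGF of the number of type-II arrivals during a type-I busy period, and put $S(z)=\lambda_1(h(z)-1)+\lambda_2(z-1)$, so that $h(z)=M_1(S(z))$. Falin, Artalejo and Martin \cite{FAM} (see also \cite[eq.~(2.1)]{LZ}) proved that
\begin{align}
Q(z)=(1-\rho)\exp\left[-\frac1\nu\int_z^1\frac{\lambda-\lambda_1M_1(S(x))-\lambda_2M_2(S(x))}{M_2(S(x))-x}\,\dd x\right]. \label{Q}
\end{align}
We rewrite this with three explicit functions:
\begin{align*}
Y(s)&=\lambda+s-\lambda_1M_1(s),\\
A(s)&=\frac{\lambda_1M_1(s)+\lambda_2M_2(s)-\lambda}{s}=\int_0^\infty e^{sx}\sum_{i=1}^2\lambda_i(1-B_i(x))\,\dd x,\\
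N(s)&=\frac{Y(s)A(s)}{1-A(s)} .
\end{align*}
We have $Y(S(z))=\lambda_2z$. The numerator in \eqref{Q} is $-SA(S)$ and the denominator is $S(A(S)-1)/\lambda_2$. Hence
\begin{align}
\frac{zQ'(z)}{Q(z)}=\frac{N(S(z))}{\nu},\qquad P_2(z)=\frac{Q(z)}{1-A(S(z))}, \label{logder}
\end{align}
where the second identity follows from the first and \eqref{cut}.

\section{Problem Statement and Approach} \label{sec:approach}

We look for an approximation of $q(n)$ whose relative error is bounded in terms of $n$ alone. The distributions $B_1$ and $B_2$ are fixed throughout, whereas $\lambda_1$, $\lambda_2$ and $\nu$ may vary with $n$.

Call a pair $(\lambda_1,\lambda_2)$ in the closed triangle $\{\lambda_1,\lambda_2\geq0,\ \rho\leq1\}$ \emph{admissible} if it satisfies the Cram\'er-type condition
\begin{align}
\max\{\lambda_1M_1'(s),\,A(s)\}>1\quad\text{for some } s\in(0,s_B). \label{adm}
\end{align}
We fix a compact set $K$ of admissible pairs, and let $K'$ consist of the pairs in $K$ with $\lambda_2>0$ and $\rho<1$. If $B_1=B_2$ is of type 1, every pair except $(0,0)$ is admissible, so we can take
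\begin{align}
K=\{\lambda_1,\lambda_2\geq0:\ \rho_0\leq\rho\leq1\}\quad\text{for any }\rho_0\in(0,1). \label{K}
\end{align}
If $B_1$ and $B_2$ are different distributions of type 1, every pair with $\lambda_1,\lambda_2>0$ is admissible.

For a pair in $K'$, let $\bar s>0$ be the unique point at which the maximum in \eqref{adm} equals $1$. The three regimes of \cite{WCP} become:
\begin{enumerate}
\item the retrial regime, $A(\bar s)=1$ and $Y'(\bar s)>0$;
\item the priority regime, $A(\bar s)<1$ and $Y'(\bar s)=0$;
\item the border, $A(\bar s)=1$ and $Y'(\bar s)=0$.
\end{enumerate}
Put $s_*=S(0)\in[-\lambda,0)$ and $R_Q=Y(\bar s)/\lambda_2$. Since $Y'>0$ on $(-\infty,\bar s)$, the function $S(z)=Y^{-1}(\lambda_2z)$ is real analytic on $[0,R_Q)$. Its Taylor coefficients are non-negative, apart from the constant one. By Pringsheim's theorem \cite[Theorem IV.6]{FS} and monotone convergence, its series converges for $|z|\leq R_Q$, and $S(R_Q)=\bar s$. The integral form of $A$ shows that $A(S(z))$, and hence $N(S(z))$, has non-negative coefficients.

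The function $N$ increases from $0$ to $N(\bar s)\leq\infty$ on $[s_*,\bar s]$. For $n\geq1$, define $s_0\in(s_*,\bar s]$ by
\begin{align}
N(s_0)=\min\{\nu n,\,N(\bar s)\}. \label{s0}
\end{align}
With all functions evaluated at $s_0$, set
\begin{align}
\zeta=\frac{Y}{\lambda_2},\qquad m=\frac N\nu,\qquad b=\frac{\sqrt2\,Y}{\sqrt{Y'^2-YY''}},\qquad u=\frac{bY'}{2Y},\qquad d=\frac{N}{bN'}. \label{par}
\end{align}
The point $\zeta$ minimizes $Q(z)z^{-n}$ over $(0,R_Q]$, and
\begin{align}
Q(\zeta)=(1-\rho)\exp\left[\frac1\nu\int_0^{s_0}\frac{A(s)Y'(s)}{1-A(s)}\,\dd s\right]. \label{Qzeta}
\end{align}
If $m<n$, then $s_0=\bar s$ and $Y'(s_0)=0$. Therefore
\begin{align}
0<m\leq n,\qquad u\geq0,\qquad d>0,\qquad (n-m)u=0. \label{constraints}
\end{align}

We write $z=\zeta e^{-\tau}$ and introduce
\[
\phi(\tau)=\frac{N(S(\zeta e^{-\tau}))}{\nu}=\sum_{k\geq1}f_ke^{-k\tau},\qquad \Phi(\tau)=n\tau-\int_0^\tau\phi .
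\]
Here $f_k\geq0$ and $\sum_kf_k=m$. By \eqref{logder}, $Q(z)z^{-n}=Q(\zeta)\zeta^{-n}e^{\Phi(\tau)}$. The idea is to use $s=s_0-bw$ as a local coordinate, and to replace $\tau=\log(Y(s_0)/Y(s))$ by its quadratic Taylor polynomial $2uw+w^2$ and $N(s_0)/N(s)$ by its linear Taylor polynomial $1+w/d$. The first replacement retains the branch point and the second retains the pole. This leads to
\[
w(\tau)=\sqrt{u^2+\tau}-u,\qquad \phi_0(\tau)=\frac{md}{d+w(\tau)},\qquad \Phi_0(\tau)=n\tau-\int_0^\tau\phi_0,
\]
and to the \emph{comparison integral}
\begin{align}
I=I(n,m,u,d)=\frac1{2\pi i}\int_{\mathcal L_\beta}e^{\Phi_0(\tau)}\,\dd\tau. \label{I}
\end{align}
The contour $\mathcal L_\beta$ consists of the rays $\arg\tau=\pm\beta$, oriented upwards, with $\pi/2<\beta\leq2\pi/3$. As $\Phi_0(\tau)\sim n\tau$ at infinity, the value of $\beta$ is immaterial. We will prove that $q(n)$ is close to $Q(\zeta)\zeta^{-n}I$.

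Unless stated otherwise, the letters $c$ and $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive constants that depend only on $K$, $B_1$ and $B_2$.

\section{Uniform Asymptotics} \label{sec:uniform}

The integral \eqref{I} can be much smaller than the integral of the modulus of its integrand, for instance when $\nu$ is large. We therefore first find its exact order of magnitude. We then show that the error made in replacing $\Phi$ by $\Phi_0$ contains the same small factor.

\subsection{The Comparison Integral}

In this subsection, $n,m,u,d$ are any real numbers that satisfy \eqref{constraints}, and constants depend at most on $\beta$. We begin with a closed form. The parabolic cylinder function $D_k$ has the representation \cite[\S12.5]{DLMF}
\begin{align}
\frac1{2\pi i}\int_{\delta-i\infty}^{\delta+i\infty}e^{t^2/2-xt}\,t^k\,\dd t=\frac{e^{-x^2/4}D_k(x)}{\sqrt{2\pi}},\qquad\delta>0. \label{D}
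\end{align}

\begin{lemma} \label{lem:closed}
Let $a=2md(u-d)$, $\delta=d\sqrt{2n}$ and $x=(d+md/n-u)\sqrt{2n}$. Then
\begin{align}
I=\frac{\delta^a\,e^{\delta x-\delta^2/2-x^2/4}}{n\sqrt{2\pi}}\left[D_{1-a}(x)+(u-d)\sqrt{2n}\,D_{-a}(x)\right]. \label{closed}
\end{align}
\end{lemma}

\begin{proof}
Since $\dd\tau=2(u+w)\,\dd w$, we have $\Phi_0=nw^2+2(nu-md)w-a\log(1+w/d)$. The substitution $t=(w+d)\sqrt{2n}$ gives
\[
e^{\Phi_0}\,\dd\tau=\frac{\delta^ae^{\delta x-\delta^2/2}}{n}\,e^{t^2/2-xt}\,t^{-a}\left(t+(u-d)\sqrt{2n}\right)\dd t .
\]
The image of $\mathcal L_{2\pi/3}$ meets the real axis only at $\delta$ and goes to infinity in the directions $\pm\pi/3$. It can thus be moved to a vertical line, and \eqref{D} applies.
\end{proof}

We will often use the inequality
\begin{align}
|t+z|\geq(t+|z|)\cos(\tfrac12\arg z)\geq\tfrac13(t+|z|)\qquad(t\geq0,\ |\arg z|\leq3\pi/4). \label{elem}
\end{align}
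Together with $w=\tau/(\sqrt{u^2+\tau}+u)$, it shows that for $0\leq\arg\tau\leq2\pi/3$
\begin{align}
\tfrac12\arg\tau\leq\arg w(\tau)\leq\arg\tau,\qquad w(|\tau|)\leq|w(\tau)|\leq2w(|\tau|). \label{w}
\end{align}
Estimates in the lower half-plane always follow by conjugation.

On the positive axis, $\Phi_0'=n-m+mw/(d+w)$ is positive and increasing. Let $\sigma>0$ be the unique solution of $\sigma\Phi_0'(\sigma)=1$, and put
\begin{align}
\omega=w(\sigma),\qquad p=\frac{\omega}{d+\omega},\qquad \varepsilon=\sigma mp(1-p). \label{scale}
\end{align}
Thus $\sigma=2u\omega+\omega^2$ and $\sigma(n-m+mp)=1$. By concavity, $w(\sigma x)\leq\omega\max\{1,x\}$ for $x>0$. The next lemma shows that the integrand decays on the scale $\sigma$, also after a perturbation.

\begin{lemma} \label{lem:ray}
Let $G$ be continuous on a segment $\{te^{i\beta}:0\leq t\leq t_0\}$, with $|G-w/d|\leq|w|/(4d)$. Then $F(\tau)=n\tau-\int_0^\tau m/(1+G)$ satisfies
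\[
\re F(te^{i\beta})\leq-c\,(t/\sigma-1),\qquad0\leq t\leq t_0 .
\]
In particular, this holds for $F=\Phi_0$ and all $t\geq0$.
\end{lemma}

\begin{proof}
Since $\arcsin(1/4)<\pi/12$, \eqref{w} gives $0\leq\arg G\leq3\pi/4$. The argument of $G/(1+G)$ lies in the same interval. Hence both terms of
\[
e^{i\beta}F'=e^{i\beta}(n-m)+e^{i\beta}\frac{mG}{1+G}
\]
have their argument in $[\beta,17\pi/12]$, where the cosine is at most $-c$. Also $|G/(1+G)|\geq\frac34w(t)/(d+w(t))$. The derivative of $\re F(te^{i\beta})$ is therefore at most $-c\,\Phi_0'(t)$. Finally, $\Phi_0'(t)\geq0$ for all $t$, and $\Phi_0'(t)\geq1/\sigma$ for $t\geq\sigma$.
\end{proof}

We now rescale by $\sigma$. Put $\ell=u^2/\sigma$ and $\xi=\sigma(n-m)$, so that $\varepsilon=(1-\xi)(1-p)$. Define
\[
v(x)=\frac{\sqrt{\ell+x}-\sqrt\ell}{\sqrt{\ell+1}-\sqrt\ell},\qquad V=\frac{v}{1-p+pv},\qquad U=\frac{1-v}{1-p+pv}.
\]
Then $w(\sigma x)=\omega v(x)$, and $\Psi(x)=\Phi_0(\sigma x)$ satisfies
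\begin{align}
\Psi(0)=0,\qquad\Psi'=\xi+(1-\xi)V=1-\varepsilon U. \label{Psi}
\end{align}
With $v(x)=x$ for $\ell=\infty$, these functions are defined on the compact parameter set
\[
\mathcal P=\{(\ell,p,\xi)\in[0,\infty]\times[0,1]^2:\ \ell=0\text{ or }\xi=0\}.
\]
Let $\mathcal C$ be $\mathcal L_{2\pi/3}$ with its part inside the unit disk replaced by the arc of the unit circle through $1$.

\begin{lemma} \label{lem:size}
The function $J(\ell,p,\xi)=\frac1{2\pi i}\int_{\mathcal C}Ue^{\Psi}\,\dd x$ is continuous and positive on $\mathcal P$, and $I=\sigma\varepsilon J$. Consequently $I\asymp\sigma\varepsilon$, with absolute constants.
\end{lemma}

\begin{proof}
For $x\neq0$ with $|\arg x|\leq2\pi/3$, the values $U(x)$ and $V(x)$ are continuous on $\mathcal P$. By \eqref{elem} and \eqref{w}, $|V|\leq C(1+|x|)$ in this sector and $|U|\leq C|x|$ on $\mathcal C$. Hence $\Psi(x)$ is continuous on $\mathcal P$, and it is bounded on the arc. Every triple in $\mathcal P$ with $\ell<\infty$, $0<p<1$ and $\xi<1$ comes from some $(n,m,u,d)$, and these triples are dense. So Lemma \ref{lem:ray} gives $\re\Psi\leq-c(|x|-1)$ on the rays, for all of $\mathcal P$. Dominated convergence shows that $J$ is continuous.

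Since $\int_{\mathcal C}\Psi'e^\Psi\,\dd x=0$, equation \eqref{Psi} yields
\begin{align}
\varepsilon J=\frac1{2\pi i}\int_{\mathcal C}e^{\Psi}\,\dd x, \label{epsJ}
\end{align}
and thus $I=\sigma\varepsilon J$. The positivity of $J$ is proved in the Appendix.
\end{proof}

\subsection{Asymptotic Inversion of $Q(z)$}

We return to the queue, with arrival rates in $K'$ and parameters \eqref{par}. Write $y_0=Y(s_0)$. Condition \eqref{adm} is open and $K$ is compact. Hence all intervals $[s_*,\bar s]$ lie in one compact interval $[s_-,s_+]$ with $s_+<s_B$, and $\lambda\asymp1$. On $[s_-,s_+]$ we have
\[
A\asymp A'\asymp1,\qquad 1-Y'\asymp-Y''\asymp\lambda_1 .
\]
In a fixed complex neighborhood of this interval, $|Y'''|\leq C\lambda_1$ and $1/A$ is analytic and bounded. From \eqref{par},
\begin{align}
2u^2+\frac{b^2|Y''(s_0)|}{2y_0}=1,\qquad\frac1d=2u+\mu,\quad\text{where }\mu=\frac{bA'(s_0)}{A(s_0)(1-A(s_0))}. \label{ident}
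\end{align}

The first step is to bound the local parameters.

\begin{lemma} \label{lem:bounds}
We have $u\leq1/\sqrt2$, $b\leq C$ and $d\leq C$. Moreover,
\begin{align}
\omega\leq Cn^{-1/3},\qquad 1/n\leq\sigma\leq C\omega,\qquad p\geq c/n. \label{omega}
\end{align}
\end{lemma}

\begin{proof}
The bound on $u$ follows from \eqref{ident}. At $s_0$ we have $2/b^2=(Y'/Y)^2+|Y''|/Y$, with $Y\leq C$ and $Y'+C|Y''|\geq1$. Hence $b\leq C$.

If $u\geq1/2$, then $d\leq1$. Suppose $u<1/2$, which means that $Y'(s_0)^2<y_0|Y''(s_0)|$. Then $b^2\geq y_0/|Y''(s_0)|\geq cy_0$ and $Y'(s_0)\leq C\sqrt{\lambda_1y_0}$. Since $1\leq Y'(s_0)+C\lambda_1$, it follows that $\lambda_1\geq c$. Taylor's formula gives
\[
0<\lambda_2=Y(0)\leq y_0+C\sqrt{y_0}\,|s_0|-cs_0^2,
\]
so $|s_0|\leq C\sqrt{y_0}$. By the mean value theorem, $A(s_0)\geq\lambda_1M_1'(s')=1-Y'(s')$ for some $s'$ between $0$ and $s_0$. Therefore
\[
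1-A(s_0)\leq Y'(s_0)+C|s_0|\leq C\sqrt{y_0}\leq Cb .
\]
This gives $\mu\geq c$ and $d\leq C$.

Finally, $np\leq n-m+mp\leq n$ shows that $\sigma\geq1/n$ and $n\sigma p\leq1$. As $\sigma\geq\omega^2$, we get $n\omega^3\leq d+\omega$, whence $\omega\leq Cn^{-1/3}$. Then $\sigma=\omega(2u+\omega)\leq C\omega$ and $p\geq c\omega\geq c/n$.
\end{proof}

Next, we compare $\phi$ with $\phi_0$ near the origin.

\begin{lemma} \label{lem:local}
There is a constant $\eta\in(0,1)$ such that $\phi$ continues analytically to the sector $0<|\tau|\leq\eta$, $|\arg\tau|\leq2\pi/3$. In this sector
\[
\phi=\frac m{1+G},\qquad G=\frac wd\,\bigl(1+O(|w|)\bigr),
\]
and the $O$-term has modulus at most $1/4$.
\end{lemma}

\begin{proof}
By \eqref{ident}, $\lambda_1b^2/y_0\leq C$. Since also $b\leq C$, we have for $|W|\leq c$
\[
\frac{Y(s_0-bW)}{y_0}=1-2uW-(1-2u^2)W^2+O(|W|^3).
\]
Hence $T(W):=\log\bigl(y_0/Y(s_0-bW)\bigr)=2uW+W^2+O(|W|^3)$, after decreasing $c$. As $\tau=2uw+w^2$, the equation $T(W)=\tau$ reads
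\[
(W-w)\bigl(2(u+w)+W-w\bigr)=O(|W|^3).
\]
On the disk $|W-w|\leq|w|/3$, the second factor has modulus at least $|w|/3$, by \eqref{elem} and \eqref{w}. Note that $|w|\leq2\sqrt\eta$. For small $\eta$, Rouch\'e's theorem gives exactly one root $W(\tau)$ in this disk. It is simple, hence analytic in $\tau$, and $W=w+O(|w|^2)$. For $\tau>0$ it is real and positive, so that $s_0-bW=S(\zeta e^{-\tau})$. Thus $s_0-bW(\tau)$ continues $S(\zeta e^{-\tau})$ to the sector.

Let $\chi=1/A-1$. We have $|\chi'(s_0)|\asymp1$ and $-b\chi'(s_0)/\chi(s_0)=\mu$, and $\chi''$ is bounded near $s_0$. Therefore
\[
1+G:=\frac{N(s_0)}{N(s_0-bW)}=e^\tau\,\frac{\chi(s_0-bW)}{\chi(s_0)}=e^\tau\bigl(1+\mu w+O(\mu|w|^2)\bigr).
\]
Since $e^\tau=1+2uw+O(|w|^2)$, this gives $G=(2u+\mu)w+O((1+\mu)|w|^2)$. Here $2u+\mu=1/d$, and $1+\mu\leq C/d$ by Lemma \ref{lem:bounds}. After decreasing $\eta$, the relative error is at most $1/4$. Then $|\arg G|\leq3\pi/4$, so $1+G\neq0$.
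\end{proof}

On the rest of the circle $|z|=\zeta$, we bound $\phi$ by its first coefficient
\[
f_1=\frac{y_0A(s_*)}{\nu(1-A(s_*))}.
\]

\begin{lemma} \label{lem:outer}
Let $t=(1-\cos(\eta/2))/4$. The function $N(S(z))/\nu$ continues analytically from $|z|<\zeta$ to the union of the disks
\[
|z-\zeta e^{-i\theta}|<t^2\zeta,\qquad\eta/2\leq|\theta|\leq\pi,
\]
and its modulus is at most $Cf_1$ in these disks.
\end{lemma}

\begin{proof}
Put $\Delta=s_0-s_*$. On $[s_*,s_0]$, the function $Y'$ is non-negative, non-increasing and concave, and its integral is $y_0$. Hence
\[
\tfrac12Y'(s_*)\Delta\leq y_0\leq Y'(s_*)\Delta,\qquad Y'(s_0-t\Delta)\geq tY'(s_*)\geq ty_0/\Delta .
\]
In particular, $\zeta S'(0)=y_0/Y'(s_*)\geq\Delta/2$. The non-constant coefficients of $S$ are non-negative, so $s'=S(\zeta e^{-i\theta})$ satisfies
\[
\re s'\leq s_0-\zeta S'(0)(1-\cos\theta)\leq s_0-2t\Delta .
\]

In the half-plane $\re s<s_0$ we have $\re Y'(s)\geq Y'(\re s)>0$. Thus $Y$ is injective there, and $S(z)=Y^{-1}(\lambda_2z)$ for $|z|<\zeta$. The disk $|s-s'|\leq t\Delta$ lies in $\re s\leq s_0-t\Delta$, so that $|Y(s)-Y(s')|\geq(ty_0/\Delta)|s-s'|$ on it. By Rouch\'e's theorem, its image contains the open disk of radius $t^2y_0$ about $Y(s')=y_0e^{-i\theta}$. Consequently $Y^{-1}(\lambda_2z)$ continues $S$ to the stated disks, with $\re S\leq s_0-t\Delta$.

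In these disks $|A(S)|\leq A(s_0-t\Delta)\leq A(s_0)-c\Delta$. Since $A(s_0)-A(s_*)\leq C\Delta$, we obtain
\[
|1-A(S)|\geq1-A(s_0)+c\Delta\geq c\,(1-A(s_*)).
\]
The bound follows from $|Y(S)|\leq2y_0$, $|A(S)|\leq1$ and $A(s_*)\geq c$.
\end{proof}

These lemmas combine into our main result.

\begin{theorem} \label{thm:main}
Let $K$ be a compact set of admissible pairs. There are constants $C$ and $n_0$, depending only on $K$, $B_1$ and $B_2$, such that for all $(\lambda_1,\lambda_2)\in K'$, all $\nu\in(0,\infty)$ and all $n\geq n_0$,
\[
\left|\frac{q(n)}{\hat q(n)}-1\right|\leq Cn^{-1/3},\qquad\text{where }\ \hat q(n)=Q(\zeta)\,\zeta^{-n}\,I(n,m,u,d)
\]
is given by \eqref{s0}, \eqref{par}, \eqref{Qzeta} and \eqref{closed}. More precisely, the relative error is $O(\omega)$, with $\omega$ as in \eqref{scale}.

In particular, if $B_1=B_2$ is of type 1 and $\rho_0\in(0,1)$, the estimate is uniform over all $\lambda_1\geq0$, $\lambda_2>0$ and $\nu>0$ with $\rho_0\leq\rho<1$.
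\end{theorem}

\begin{proof}
By \eqref{omega}, we can choose $n_0$ such that $\sigma\leq\eta$ for $n\geq n_0$.

\emph{The contour.} Put $\kappa=|\cot\beta|$, and let $\mathcal L$ be the part of $\mathcal L_\beta$ with $|\im\tau|\leq\pi$. Its points are $\tau=i\theta-\kappa|\theta|$, and $|\tau|\geq\eta$ implies $|\theta|>\eta/2$. Take $\beta$ so close to $\pi/2$ that $e^{\kappa\pi}-1<t^2$, with $t$ as in Lemma \ref{lem:outer}. Lemmas \ref{lem:local} and \ref{lem:outer} then continue $\phi$ to the region between $\mathcal L$ and the imaginary axis, and $\phi$ is continuous at $0$. Both continuations are obtained from $\re\tau>0$ along horizontal lines, so they agree. For $\eta/2\leq|\theta|\leq\pi$,
\[
\re\Phi(i\theta)=-\sum_{k\geq1}\frac{f_k}k(1-\cos k\theta)\leq-4tf_1 .
\]
Integrating $\Phi'=n-\phi$ horizontally and using Lemma \ref{lem:outer}, we get
\[
\re\Phi(i\theta-\kappa|\theta|)\leq-4tf_1+C\kappa f_1-\kappa|\theta|n .
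\]
We now fix $\beta$ such that also $C\kappa\leq4t$. Then
\begin{align}
\re\Phi(\tau)\leq-cn\qquad(\tau\in\mathcal L,\ |\tau|\geq\eta). \label{far}
\end{align}

We apply Cauchy's formula to $zQ'(z)$ on $|z|=\zeta$, where its series converges absolutely, and move the segment $[-i\pi,i\pi]$ to $\mathcal L$. The two horizontal pieces cancel, because the integrand is a single-valued function of $z$. Using also $\int_{\mathcal L_\beta}\Phi_0'e^{\Phi_0}\,\dd\tau=0$, we obtain
\begin{align}
\frac{n\,q(n)}{Q(\zeta)\zeta^{-n}}=\frac1{2\pi i}\int_{\mathcal L}\phi\,e^{\Phi}\,\dd\tau,\qquad nI=\frac1{2\pi i}\int_{\mathcal L_\beta}\phi_0\,e^{\Phi_0}\,\dd\tau. \label{two}
\end{align}

\emph{The central part.} Let $\tau\in\mathcal L$ with $|\tau|=\sigma x\leq\eta$. By Lemma \ref{lem:local}, \eqref{elem} and \eqref{w},
\[
|\phi-\phi_0|=\frac{m\,|G-w/d|}{|1+G|\,|1+w/d|}\leq Cmd\left(\frac{|w|}{d+|w|}\right)^2\leq Cmdp^2(1+x)^2 .
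\]
Since $dp=\omega(1-p)$, we have $mdp^2=\omega\varepsilon/\sigma$. Integration along the ray gives
\[
|\Phi-\Phi_0|\leq C\omega\varepsilon(1+x)^3 .
\]
By Lemma \ref{lem:ray}, both $|e^\Phi|$ and $|e^{\Phi_0}|$ are at most $Ce^{-cx}$, so $|e^\Phi-e^{\Phi_0}|\leq C|\Phi-\Phi_0|e^{-cx}$. As $|\phi_0|\leq3n$ and $1/\sigma\leq n$, it follows that
\[
|\phi e^\Phi-\phi_0e^{\Phi_0}|\leq Cn\omega\varepsilon(1+x)^3e^{-cx}.
\]
The central parts of the integrals in \eqref{two} therefore differ by $O(n\omega\sigma\varepsilon)$.

\emph{The remaining parts.} Let $|\tau|\geq\eta$. Then $|w|\geq\omega$, so $|\phi_0|\leq3m(1-p)$. On $\mathcal L$, Lemmas \ref{lem:outer} and \ref{lem:local} give
\[
|\phi|\leq Cf_1\leq Ce^\sigma\phi(\sigma)\leq Cm(1-p).
\]
By \eqref{far}, Lemma \ref{lem:ray} and $\sigma\leq Cn^{-1/3}$, the remaining part of each integral is $O(m(1-p)e^{-cn^{1/3}})$. By \eqref{omega}, $m(1-p)=\varepsilon/(\sigma p)\leq Cn^3\sigma\varepsilon$ and $n\omega\geq c$. These parts are thus $O(n\omega\sigma\varepsilon)$ as well.

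We have shown that $q(n)/(Q(\zeta)\zeta^{-n})=I+O(\omega\sigma\varepsilon)$. Lemma \ref{lem:size} and \eqref{omega} give the estimate. The last statement is the case \eqref{K}.
\end{proof}

\subsection{Asymptotic Inversion of $R(z)$ and $P_2(z)$}

The other two distributions need no further analysis.

\begin{corollary} \label{cor:rp}
Uniformly over $K'$ and $\nu\in(0,\infty)$, as $n\to\infty$,
\begin{align*}
r(n)&=\frac{\nu(n+1)}{\lambda_2}\,\hat q(n+1)\,\bigl(1+O(n^{-1/3})\bigr),\\
p_2(n)&=\left(\hat q(n)+\frac{\nu(n+1)}{\lambda_2}\,\hat q(n+1)\right)\bigl(1+O(n^{-1/3})\bigr).
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with \eqref{cut}, and note that all terms are positive.
\end{proof}

\subsection{Special Cases}

The comparison integral has three simpler limiting forms. They involve the functions
\begin{align*}
\Lambda(\alpha)&=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)},\\
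g(X)&=\frac1{2\pi i}\int_{\mathcal L_{2\pi/3}}e^{Xt+t^{3/2}/3}\,\dd t=-2e^{2X^3/3}\bigl(X\Ai(X^2)+\Ai'(X^2)\bigr),\\
E(n,u,d)&=e^{-nu^2}\left(\frac1{\sqrt{\pi n}}+(u-d)\,e^{n(u-d)^2}\erfc\bigl((d-u)\sqrt n\bigr)\right).
\end{align*}
The function $g(-X)$ is the map-Airy density of \cite{BFSS}. It is smooth and positive, and $g(X)\sim X^{-5/2}/(4\sqrt\pi)$ as $X\to+\infty$.

\begin{lemma} \label{lem:limits}
The following holds along any sequence of parameters that satisfy \eqref{constraints}.
\begin{enumerate}[label=(\roman*)]
\item If $u/\omega\to\infty$, then $I\sim\Lambda(2nud)/n$.
\item If $\omega/d\to0$, then, with $\gamma=m/d$,
\[
I\sim\frac{e^{\gamma u^3/3}}{(2\gamma)^{2/3}}\;g\left(\frac{n-m-\gamma u}{(2\gamma)^{2/3}}\right).
\]
\item If $md(u+\omega)\to0$, then $I\sim(md/n)\,E(n,u,d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\ell\to\infty$, and eventually $m=n$, $\xi=0$ and $\sigma p=1/n$. By Lemma \ref{lem:size}, $J(\ell,p,0)\sim J(\infty,p,0)$ uniformly in $p$. Formula \eqref{gamma} in the Appendix gives $I\sim\Lambda(\alpha)/n$, where $\alpha=(1-p)/p^2=nd(2u+\omega)\sim2nud$. The function $\Lambda$ is positive and continuous, with $\Lambda(\alpha)\sim\alpha$ at $0$ and $\Lambda(\alpha)\sim\sqrt{\alpha/(2\pi)}$ at infinity. Hence $\Lambda(\alpha)\sim\Lambda(2nud)$.

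(ii) Here $p\to0$. Let $\Phi_1(\tau)=(n-m)\tau+\gamma\int_0^\tau w$. The derivative of $\Phi_1(\sigma x)$ is $\xi+(1-\xi)v/(1-p)$. So, on $\mathcal L_{2\pi/3}$,
\[
|\Phi_1(\sigma x)-\Psi(x)|\leq Cp\varepsilon(1+|x|)^3 .
\]
The proof of Lemma \ref{lem:ray} applies to $\Phi_1$, with $\gamma w$ in place of $mG/(1+G)$. Replacing $\Phi_0$ by $\Phi_1$ in \eqref{I} therefore changes $I$ by $O(p\sigma\varepsilon)=o(I)$. The substitution $u^2+\tau=(2\gamma)^{-2/3}t$ and the relation $(n-m)u=0$ turn the new integral into the stated expression.

(iii) We have $0\leq n\sigma-1=\sigma md/(d+\omega)\leq md(2u+\omega)\to0$, and $\varepsilon=p(n\sigma-1)\to0$. The Laplace transform of $E(\cdot,u,d)$ is $1/(d+w(\tau))$. Also, $\phi_0(\sigma x)-\phi_0(\sigma)=\varepsilon U(x)/\sigma$ by \eqref{Psi}. Hence
\[
md\,E(n,u,d)=\frac1{2\pi i}\int_{\mathcal L_{2\pi/3}}\phi_0(\tau)e^{n\tau}\,\dd\tau=\frac{\varepsilon}{2\pi i}\int_{\mathcal C}U(x)e^{n\sigma x}\,\dd x .
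\]
Along any subsequence on which $(\ell,p,\xi)$ converges, $\Psi(x)\to x$. By dominated convergence, $mdE/\varepsilon$ and $J$ then have the same positive limit. Thus $mdE\sim\varepsilon J=I/\sigma\sim nI$.
\end{proof}

In the retrial regime, the first form is valid for all retrial rates at once.

\begin{corollary} \label{cor:retrial}
Let the arrival rates vary in $K'$ with $Y'(\bar s)$ bounded away from $0$. Then, as $n\to\infty$, uniformly in these rates and in $\nu\in(0,\infty)$,
\begin{align}
q(n)\sim Q(\zeta)\zeta^{-n}\,\frac{\alpha^\alpha e^{-\alpha}}{n\,\Gamma(\alpha)},\qquad\alpha=n\,\frac{N(s_0)Y'(s_0)}{N'(s_0)Y(s_0)}. \label{retrial}
\end{align}
\end{corollary}

\begin{proof}
Since $Y'(s_0)\geq Y'(\bar s)$, the parameter $u$ is bounded away from $0$, while $\omega\to0$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:limits}(i), noting that $2nud=\alpha$.
\end{proof}

This includes the classical retrial queue ($\lambda_1=0$). It also includes heavy traffic with $\rho_1$ bounded away from $1$, since then $\bar s\to0$ and $Y'(0)=1-\rho_1$.

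In the priority regime, $N_c:=N(\bar s)$ is finite, and the distribution changes shape near $n=N_c/\nu$.

\begin{corollary} \label{cor:priority}
Fix arrival rates in $K'$ in the priority regime. Put
\[
\bar b=\sqrt{\frac{2Y(\bar s)}{|Y''(\bar s)|}},\qquad\bar\gamma=\frac{\bar bN'(\bar s)}\nu,\qquad X=\frac{n-N_c/\nu}{(2\bar\gamma)^{2/3}} .
\]
Let $n\to\infty$, with $\nu$ depending on $n$ in any way. If $X\to-\infty$, then \eqref{retrial} holds. If $X$ is bounded below, then
\begin{align}
q(n)\sim Q(R_Q)R_Q^{-n}\,(2\bar\gamma)^{-2/3}g(X). \label{airy}
\end{align}
In particular, if $X\to+\infty$, then
\begin{align}
q(n)\sim Q(R_Q)R_Q^{-n}\,\frac{\bar\gamma}{2\sqrt\pi}\left(n-\frac{N_c}\nu\right)^{-5/2}. \label{jump}
\end{align}
\end{corollary}

\begin{proof}
Constants may now depend on the arrival rates. By \eqref{ident} and $A(\bar s)<1$, we have $d\geq c$, so Lemma \ref{lem:limits}(ii) applies. If $X\geq0$, then $s_0=\bar s$, $u=0$, $m=N_c/\nu$ and $\gamma=\bar\gamma$, which gives \eqref{airy} and \eqref{jump}.

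For $X<0$, put $W_0=(\bar s-s_0)/\bar b$. Then $u\asymp W_0\asymp N_c-\nu n\asymp|X|\nu^{1/3}$. If $X\to-\infty$, we find $un^{1/3}\to\infty$ by treating $\nu n\geq N_c/2$ and $\nu n<N_c/2$ separately. So Lemma \ref{lem:limits}(i) applies.

If $X$ is negative and bounded, then $\nu\to0$, $W_0\to0$ and $\bar\gamma W_0^3=O(1)$. Expansion about $\bar s$ gives $u\sim W_0$, $\gamma\sim\bar\gamma$ and $N_c/\nu-n\sim\bar\gamma W_0$. The argument of $g$ in Lemma \ref{lem:limits}(ii) is therefore $X+o(1)$. Moreover,
\[
\log\frac{Q(R_Q)R_Q^{-n}}{Q(\zeta)\zeta^{-n}}=\int_{s_0}^{\bar s}\left(\frac{N(s)}\nu-n\right)\frac{Y'(s)}{Y(s)}\,\dd s\sim\int_0^{W_0}2\bar\gamma(W_0-W)W\,\dd W=\frac{\bar\gamma W_0^3}3 .
\]
This equals $\gamma u^3/3+o(1)$, and \eqref{airy} follows.
\end{proof}

If retrials are not slow, the passage between the two regimes is described by the error function.

\begin{corollary} \label{cor:border}
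Let $n\to\infty$, let $\nu$ be bounded away from $0$, and let the arrival rates converge in $K'$, at any speed, to a point of the border. Then
\[
q(n)\sim Q(\zeta)\zeta^{-n}\,\frac{md}n\,E(n,u,d).
\]
\end{corollary}

\begin{proof}
For all parameters we have, at $s_0$,
\begin{align}
\nu md=\frac{N^2}{bN'}=\frac Yb\left(\frac{A'}{A^2}+\frac{(1-A)Y'}{AY}\right)^{-1}\leq C. \label{md}
\end{align}
As $\nu n\to\infty$, \eqref{s0} shows that $\max\{\lambda_1M_1'(s_0),A(s_0)\}\to1$. So $s_0$ tends to the point $\bar s$ of the limiting pair, where $Y'=0$ and $YY''<0$. Hence $u\to0$, and Lemma \ref{lem:limits}(iii) applies.
\end{proof}

Finally, the constants in Theorem \ref{thm:main} do not depend on $\nu$, so we may let $\nu\to\infty$. By \eqref{Q} and \eqref{logder}, $P_2(z)$ then tends to $(1-\rho)/(1-A(S(z)))$. This is the PGF of the number of waiting type-II customers in the ordinary non-preemptive priority queue. We denote its coefficients by $p_2^\infty(n)$.

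\begin{corollary} \label{cor:ordinary}
Evaluate $A$, $A'$, $b$, $u$ and $d$ at $\bar s$, with $d=0$ if $A(\bar s)=1$. Uniformly over $K'$, as $n\to\infty$,
\[
p_2^\infty(n-1)=(1-\rho)\,\frac{A^2}{bA'}\,R_Q^{1-n}\,E(n,u,d)\,\bigl(1+O(n^{-1/3})\bigr).
\]
\end{corollary}

\begin{proof}
Fix the arrival rates and $n>\max\{n_0,1\}$, and let $\nu\to\infty$. Then $Q(z)\to1-\rho$ in the unit disk, so $\nu nq(n)/\lambda_2=r(n-1)\to p_2^\infty(n-1)$. Also $s_0\to\bar s$ and $\zeta\to R_Q$. Since $1-A(s_0)\geq y_0A(s_0)/(\nu n)$, the integral in \eqref{Qzeta} grows at most like $\log\nu$, and $Q(\zeta)\to1-\rho$. By \eqref{md}, Lemma \ref{lem:limits}(iii) applies, and $\nu md\to\lambda_2R_QA^2/(bA')$ because $(1-A)Y'$ vanishes at $\bar s$. It remains to pass to the limit in Theorem \ref{thm:main}.
\end{proof}

\subsection{Observations and Discussion}

We close by comparing the results with those for fixed parameters, and by showing where they stop.

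\begin{itemize}
\item \emph{The three regimes are recovered.} Fix all parameters. In the retrial regime, $\alpha\to\alpha_0=Y'(\bar s)/(\nu A'(\bar s))$ and $n(R_Q-\zeta)\to\alpha_0R_Q$. By \eqref{logder}, $Q(z)\sim c_Q(R_Q-z)^{-\alpha_0}$ for some $c_Q>0$, and \eqref{retrial} becomes
\[
q(n)\sim\frac{c_Q}{\Gamma(\alpha_0)}\,n^{\alpha_0-1}R_Q^{-n-\alpha_0}.
\]
In the priority regime, \eqref{jump} gives the law $n^{-5/2}R_Q^{-n}$. On the border, $u$ and $d$ are of order $1/n$, and Corollary \ref{cor:border} gives the law $n^{-3/2}R_Q^{-n}$. These are the three cases of \cite[Corollary 1]{WCP}, now with class-dependent service times.

\item \emph{Slow retrials change the priority regime.} For fixed parameters, $\nu$ affects only the multiplicative constant in this regime \cite{WCP}. By \eqref{jump}, that formula stays asymptotically exact whenever $\nu n\to\infty$. If instead $\nu n\to x\in(N_c,\infty)$, it is too small by the factor $(1-N_c/x)^{-5/2}$. In a window of width of order $\nu^{-2/3}$ around $N_c/\nu$, the power law gives way to \eqref{airy}. This is the analogue of the transition studied for random permutations in \cite{BZ}.

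\item \emph{The special cases do not exhaust the theorem.} Take fixed rates on the border and $\nu$ of order $n^{-1/2}$. Then $u$, $d$ and $\omega$ are all of order $n^{-1/2}$, and no part of Lemma \ref{lem:limits} applies. The parameters $a$, $\delta$ and $x$ in \eqref{closed} remain bounded, so the parabolic cylinder functions themselves describe the distribution.

\item \emph{The exponent $1/3$ is optimal for $\hat q$.} Take exponential service times with mean $1$ and fixed rates with $\lambda<\sqrt{\lambda_1}$, which is the priority regime. Let $n\to\infty$ and $\nu\to0$ such that $X$ tends to some $X_0>0$ with $g''(X_0)\neq0$. Then $u=0$, $w=\sqrt\tau$ and $m\asymp\bar\gamma\asymp n$. With $x=1-s$ we have $1/N=(x-\lambda)/(\lambda Y)$ and $y_0-Y=(x-\sqrt{\lambda_1})^2/x$. Solving $Y=y_0e^{-\tau}$ gives
\[
G=\frac wd+c_2w^2+O(|w|^3),\qquad c_2=1+\frac{y_0}{2(\sqrt{\lambda_1}-\lambda)}>0 .
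\]
Hence $\Phi-\Phi_0=\frac12mc_2\tau^2(1+O(|w|))$. Apply Cauchy's formula to $Q$ along $\mathcal L$ and put $\tau=(2\bar\gamma)^{-2/3}t$. The bounds in the proof of Theorem \ref{thm:main} justify dominated convergence, and
\[
\frac{q(n)}{\hat q(n)}-1\sim\frac{mc_2}{2(2\bar\gamma)^{4/3}}\,\frac{g''(X_0)}{g(X_0)} .
\]
This is of exact order $n^{-1/3}$.

\item \emph{Vanishing load has to be excluded in general.} Take service times equal to $1$ and $\lambda_1=0$. Fix a large $n$ and let $\lambda_2\to0$. Then $u=1/\sqrt2$, $d=0$, $\bar s\sim\log(1/\lambda_2)$ and $A'(\bar s)\to1$. The main term in Corollary \ref{cor:ordinary} is therefore of order $\lambda_2^{n-1}/\log^n(1/\lambda_2)$. On the other hand, expanding $(1-\rho)/(1-A(\lambda_2(z-1)))$ shows that $p_2^\infty(n-1)\sim\lambda_2^n/n!$. Thus Corollary \ref{cor:ordinary}, and hence Theorem \ref{thm:main}, cannot hold uniformly down to $\rho=0$.
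\end{itemize}

\appendix

\section{The Positivity of $J$}

We complete the proof of Lemma \ref{lem:size} by showing that $J>0$ at each point of $\mathcal P$. Constants may depend on that point. There are three cases.

Suppose first that $\varepsilon=0$, so that $\Psi(x)=x$. If $\ell=\infty$, then $p=1$, $U=1/x-1$ and $J=1$. If $\ell<\infty$, then $U$ is analytic off $(-\infty,0]$, and we collapse $\mathcal C$ onto this half-line. For $\ell=0$, there is no pole and $U=O(|x|^{-1/2})$ at the origin. For $\ell>0$, we have $p=1$, and the only pole of $U=1/v-1$ is at $0$, with residue $1/v'(0)>0$. In both cases $\im U=-\im v/|1-p+pv|^2$, so
\[
J\geq\frac1\pi\int_\ell^\infty e^{-t}\,\frac{\im v(-t+i0)}{|1-p+pv(-t+i0)|^2}\,\dd t>0 .
\]

Suppose next that $\varepsilon>0$ and $\ell=\infty$, so that $\xi=0$. If $p=0$, then $\Psi=x^2/2$, and \eqref{epsJ} gives $J=1/\sqrt{2\pi}$. If $0<p<1$, put $\alpha=(1-p)/p^2$ and $t=\alpha+x/p$. Then $e^\Psi=e^{t-\alpha}(t/\alpha)^{-\alpha}$, and Hankel's formula for $1/\Gamma$ gives
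\begin{align}
\varepsilon J(\infty,p,0)=p\,\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}>0. \label{gamma}
\end{align}

Suppose finally that $\varepsilon>0$ and $\ell<\infty$. We identify \eqref{epsJ} with an infinitely divisible density and use a convolution argument; see \cite{Sharpe} for general results on the zeros of such densities. The function $V$ is a composition of the Bernstein functions $v$ and $y\mapsto y/(1-p+py)$, so it is a Bernstein function \cite[Chapter 3]{SSV}. Since $V(0)=0$ and $V(x)=o(x)$ at infinity, there is a measure $\Pi$ on $(0,\infty)$ with $\int\min\{1,t\}\,\Pi(\dd t)<\infty$ such that
\[
V(x)=\int(1-e^{-xt})\,\Pi(\dd t),\qquad H(x):=\int_0^xV=\int(e^{-xt}-1+xt)\,\frac{\Pi(\dd t)}t .
\]
By the L\'evy--Khintchine formula, for each $\theta>0$ there is a random variable $Z_\theta$ with mean zero such that $\mathrm E[e^{-xZ_\theta}]=e^{\theta H(x)}$ for $\re x\geq0$.

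For large $|x|$ with $\pi/2\leq\arg x\leq2\pi/3$, the function $v(x)$ is asymptotic to a positive multiple of $\sqrt x$. Hence $\re V\geq c$ and $\im V=(1-p)\im v/|1-p+pv|^2\geq c|x|^{-1/2}$. Radial integration shows that, in this sector,
\[
\re H(x)\leq C-c|x|^{1/2}-c|\re x| .
\]
So $Z_\theta$ has the bounded continuous density
\[
k_\theta(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{tx+\theta H(x)}\,\dd x .
\]
For $t>-c\theta$, the contour can be moved to $\mathcal C$. Thus $k_\theta$ is real analytic on $(-c\theta,\infty)$. It does not vanish identically there, because $Z_\theta$ has mean zero, so its zeros in this interval are isolated. In the identity
\[
k_\theta(\xi)=\int_{-\infty}^\infty k_{\theta/2}(t)\,k_{\theta/2}(\xi-t)\,\dd t,
\]
the integrand is non-negative, and it is positive almost everywhere near $t=\xi/2\geq0$. Hence $k_\theta(\xi)>0$. By \eqref{Psi} and \eqref{epsJ}, $\varepsilon J=k_{1-\xi}(\xi)>0$.

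\end{document}
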